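\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\hb}{\hat\beta}
\newcommand{\pd}{\mathsf{pd}}
\newcommand{\gauss}{\mathsf N}
\newcommand{\mm}{\mathsf m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}

\title{Prediction-Only Distillation with Arbitrary Fresh Covariates\\ and No Calibration Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
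In prediction-only distillation, a ridge teacher labels fresh covariates, a student is fitted to these labels, and the two predictors are mixed affinely.
Dang, Patil and Rinaldo found the limiting risk at the oracle mixing weight when the two covariance matrices commute, and showed that it is generically below the teacher's. Their estimator of the weight needs new labeled data.
We strengthen this result in three ways.
First, the risk formula holds for any fresh design of bounded scale, with $n^{-1/2}$ error under four moments, where $n$ is the teacher's sample size.
Second, the mixture improves on the teacher by a margin that does not shrink with the dimension, except near a bounded number of teacher penalties.
Third, no oracle and no labeled observation is needed. Given the teacher's sample size and penalty, unlabeled test covariates and the second moment of the response suffice to attain the oracle risk up to order $\min\{1,n^{-1}(1-2d)^{-2}\}$, where $nd$ is the teacher's effective degrees of freedom.
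This rate is minimax for every well-conditioned covariance. Away from $d=1/2$ it cannot be improved even with the teacher's entire labeled sample, while at $d=1/2$ no rule with this information is consistent.
\end{abstract}

\section{Introduction}

Knowledge distillation trains one model on the outputs of another \citep{hinton}.
Often the teacher is released but its training set is not. A user can then query the teacher on fresh covariates and fit a \emph{pure-distilled} (PD) student to the answers.
In \emph{prediction-mixed self-distillation} (PMSD), the user deploys $(1-\xi)$ times the teacher plus $\xi$ times the student, for some real $\xi$.

The main theorem of \citet{dpr} gives deterministic equivalents for this scheme in ridge regression under proportional asymptotics. From them, the authors deduce that the best $\xi$ strictly improves on the teacher for almost every pair of penalties.
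Three gaps separate this from a guarantee for a user without labels.
The fresh covariance must commute with the teacher's.
The inequality compares two deterministic equivalents at a fixed dimension $p$, so their difference could be smaller than the approximation error, and the bounds on the exceptional sets can grow linearly in $p$.
Finally, the weight is an oracle quantity, which they estimate from a new labeled calibration sample. We therefore ask:
\begin{center}
\fbox{\parbox{0.86\textwidth}{\centering
Can a fixed ridge teacher be improved by a nonvanishing margin, using whatever fresh covariates are at hand, without a single labeled observation?}}
\end{center}
We divide this into three questions.
\begin{enumerate}[leftmargin=7mm,itemsep=0pt]
\item What is the PMSD risk when the fresh covariates are unrelated to the teacher's?
\item Does the improvement survive as the dimension grows?
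\item What must be known in order to find the mixing weight, and how accurately can it be found?
\end{enumerate}
The answers, in the order in which they appear, are as follows.
\begin{itemize}[leftmargin=7mm]
\item \textbf{Risk under arbitrary fresh covariates (Section~\ref{sec:ridge}).}
Theorem~\ref{thm:risk} covers deterministic fresh designs and random ones with non-commuting covariance. It needs four moments, allows dependent coordinates and a nonlinear response, and has error $n^{-1/2}$.

\item \textbf{A dimension-free margin (Section~\ref{sec:strict}).}
For each student penalty, the number of teacher penalties with no gain is bounded independently of $p$. Away from a set of bounded cardinality, the gain is bounded below independently of $p$ (Theorem~\ref{thm:margin}). The same holds for the gain over a nondegenerate PD student.

\item \textbf{Label-free tuning at the minimax rate (Section~\ref{sec:tuning}).}
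A closed-form weight attains the oracle risk using unlabeled data and one summary number (Theorem~\ref{thm:upper}). Theorem~\ref{thm:lower} gives matching lower bounds; see Table~\ref{tab:rates}. Corollary~\ref{cor:main} combines our results to answer the boxed question.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
Information beyond the teacher, $(n,\lambda)$ and unlabeled data & Minimax regret\\
\midrule
None & $1$\\
Second moment of the response & $\min\{1,\;n^{-1}(1-2d)^{-2}\}$\\
Teacher's training error & $n^{-1}$\\
Second moment and the teacher's entire labeled sample & $n^{-1}$\\
\bottomrule
\end{tabular}
\caption{Order of the worst-case expected excess risk over the oracle mixture. The teacher has sample size $n$, penalty $\lambda$, and $nd$ effective degrees of freedom.}
\label{tab:rates}
\end{table}

\section{Related work}

\textbf{Fresh-$X$ distillation.}
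The closest work is \citet{dpr}, with which we compare after each result.
The risk of the PD student alone has been computed by \citet{ildiz}, \citet{moniri} and \citet{dwu}.
\citet{mwu} treat repeated pure distillation for Gaussian linear models and do not require the covariances to commute.
\citet{shab} give a finite-sample equivalent for a related two-stage ridge estimator under covariance shift, assuming exponential concentration and Gaussian noise.
For a single ridge fit, see \citet{cheng} and \citet{ms}.
The shape of the formulas in Theorem~\ref{thm:risk} is thus expected. What it adds is weaker distributional hypotheses and a mean-square rate without logarithms, which our minimax results need. The main novelty lies in Theorems~\ref{thm:margin}--\ref{thm:lower}.

\textbf{Risk estimation and tuning.}
\citet{dpr0} and \citet{lecoiu} tune self-distillation by generalized cross-validation \citep{golub}, using the original labeled sample.
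\citet{su} tune predictors from summary statistics by resampling.
Our weight applies the idea of \citet{stein} to the sampling noise of the teacher.
Our estimate of the teacher's risk is a moment estimator in the spirit of \citet{dicker}, who combines $\|y\|^2$ with a second quadratic statistic and mentions ridge-based choices.
We are not aware of earlier work identifying the threshold $d=1/2$ or the rates in Table~\ref{tab:rates}.

\textbf{The law of the ridge estimator.}
\citet{hanxu} compare ridge regression with a Gaussian sequence model through Lipschitz test functions.
Lower bounds require control of all events, so we prove that the two laws are mutually contiguous (Lemma~\ref{lem:contig}).
The proof starts from the exact density of an M-estimator, a device we take from \citet{skovgaard}.

\section{Ridge regression}\label{sec:ridge}

\subsection{Setup and preliminaries}

The labeled sample $(X,y)\in\RR^{n\times p}\times\RR^n$ consists of $n$ i.i.d.\ copies of a test pair $(x_0,y_0)$. Put
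\[
\Sigma=\E[x_0x_0^\top],\qquad \beta=\Sigma^{-1}\E[x_0y_0],\qquad \sigma^2=\E(y_0-x_0^\top\beta)^2,\qquad v=\E y_0^2 .
\]
A coefficient vector $b$ has risk $R(b)=\sigma^2+(b-\beta)^\top\Sigma(b-\beta)$.
With $S=X^\top X/n$, the teacher is $\hb=(S+\lambda I)^{-1}X^\top y/n$. It can be read off from $p$ queries.
Given fresh covariates $\tilde X\in\RR^{n_s\times p}$, ridge regression of $\tilde X\hb$ on $\tilde X$ with penalty $\lambda_s$ gives the PD student $(I-M)\hb$, where
\[
M=\lambda_s(\tilde X^\top\tilde X/n_s+\lambda_sI)^{-1}.
\]
The PMSD student is $\hb-\xi M\hb$. Writing $R=R(\hb)$, its risk is
\begin{equation}\label{eq:quad}
R_\xi=R-2\xi N+\xi^2D,\qquad N=(\hb-\beta)^\top\Sigma M\hb,\qquad D=\hb^\top M\Sigma M\hb .
\end{equation}
The oracle weight is $\xi^\star=N/D$ and the oracle risk is $R^\star=R-N^2/D$. Ratios with zero denominator are set to zero throughout.
The PD risk is $R_\pd=R-2N+D$, and the teacher--student residual correlation is $R-N$.

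Fix $L\ge2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$.

\begin{assumption}[Teacher]\label{as:teacher}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=8mm,itemsep=0pt]
\item The ratio $\gamma=p/n$, the penalty $\lambda$ and the eigenvalues of $\Sigma$ lie in $[1/L,L]$.
\item $\Var(x_0^\top Ax_0)\le L\|A\|_F^2$ for every deterministic matrix $A$.
\item $\E y_0^4\le L$ and $v\ge1/L$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Fresh covariates]\label{as:fresh}
One of the following holds.
\begin{enumerate}[leftmargin=9mm,itemsep=0pt]
\item[(F)] $\tilde X$ is deterministic and $\tr M\ge p/L$.
\item[(R)] $\tilde X$ is independent of $(X,y)$ and has i.i.d.\ rows satisfying Assumption~\ref{as:teacher}(b), with second moment matrix $\Sigma_s$. Moreover $\|\Sigma_s\|\le L$, $p\le Ln_s$ and $\lambda_s\in[1/L,L]$.
\end{enumerate}
\end{assumption}

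By Jensen's inequality, (F) holds whenever the mean squared entry of $\tilde X$ is at most $(L-1)\lambda_s$. After conditioning, it covers any fresh sample of this scale that is independent of $(X,y)$, whatever its size, tails or dependence between rows.
Under (F) our proofs use only $0\preceq M\preceq I$ and $\tr M\ge p/L$. They therefore apply to other linear students with these properties, such as principal component regression.

\subsection{Finite-sample risk under arbitrary fresh covariates}

\textbf{Key quantities and notation.}
Let $\kappa>0$ be the unique solution of $\kappa=\lambda+\kappa\tr(\Sigma(\Sigma+\kappa I)^{-1})/n$, and set
\begin{gather*}
G=(\Sigma+\kappa I)^{-1},\quad T=\Sigma G,\quad d=\frac{\tr T}n,\quad d_2=\frac{\tr T^2}n,\quad \omega=\frac\lambda\kappa=1-d,\\
\cR=\frac{\sigma^2+\kappa^2\beta^\top\Sigma G^2\beta}{1-d_2},\quad \mu=T\beta,\quad \Omega=\frac{\cR}{n}TG,\quad \mm(A)=\mu^\top A\mu+\tr(A\Omega).
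\end{gather*}
The student enters through two matrices $W$ and $H$. Under (F), let $W=M$ and $H=M\Sigma M$. Under (R), define $\kappa_s$ and $G_s$ from $(\Sigma_s,n_s,\lambda_s)$ as above, and let
\[
W=\kappa_sG_s,\qquad H=W\Sigma W+b_sW\Sigma_sW,\qquad b_s=\frac{\tr(\Sigma\Sigma_sG_s^2)}{n_s-\tr(\Sigma_s^2G_s^2)} .
\]
In both cases, put
\begin{equation}\label{eq:DE}
\cN=\frac{\cR}{n}\tr(WT^2)-\kappa\mu^\top W\mu,\quad \cD=\mm(H),\quad \cR_\pd=\cR-2\cN+\cD,\quad \cR^\star=\cR-\frac{\cN^2}{\cD}.
\end{equation}

\begin{theorem}[Finite-sample risk]\label{thm:risk}
Under Assumptions~\ref{as:teacher} and~\ref{as:fresh}, we have $c\le\cD\le C$, $|\cN|\le C$, and
\[
\E\big[(R-\cR)^2+(N-\cN)^2+(D-\cD)^2+(R^\star-\cR^\star)^2\big]\le\frac Cn .
\]
In particular, $\xi^\star=\cN/\cD+O_p(n^{-1/2})$.
\end{theorem}

The assumptions of \citet{dpr} imply Assumption~\ref{as:teacher} and (R) for some $L$, once their nontriviality condition is read uniformly as $v\ge1/L$. That condition is not used for $R$, $N$ or $D$. When $\Sigma_s$ commutes with $\Sigma$, \eqref{eq:DE} reduces to their formulas.

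The rate cannot be improved. If $y\sim\gauss(0,I_n)$ is independent of $X$, then $R-1$ is the product of $\|y\|^2$ and an independent variable. Hence $\Var R\ge(2/n)(\E R-1)^2\ge c/n$ for large $n$.

\section{Strict improvement by a dimension-free margin}\label{sec:strict}

We now fix the data distribution, the sample sizes, the fresh design (or its law) and $\lambda_s$, and view \eqref{eq:DE} as a function of $\lambda$.
Some exceptional penalties are unavoidable: when $\Sigma=\Sigma_s=I$, the optimally tuned teacher has $\cN=0$ \citep{dpr}.

\begin{theorem}[Dimension-free margin]\label{thm:margin}
Under Assumptions~\ref{as:teacher} and~\ref{as:fresh}, there is an integer $K\ge1$, depending only on $L$, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item We have $\cR^\star<\cR$ for all but at most $K$ values of $\lambda\in(0,\infty)$. Moreover, there is a set $\Lambda$ of at most $K$ points such that, for every $\epsilon\in(0,1]$ and every $\lambda\in[1/L,L]$ at distance at least $\epsilon$ from $\Lambda$,
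\[
\cR-\cR^\star\ge c\,\epsilon^{2K}.
\]
\item If $\tr(W-W^2)\ge p/L$, then (a) also holds with $\cR_\pd$ in place of $\cR$, for a possibly different $\Lambda$.
\end{enumerate}
\end{theorem}

\citet{dpr} bound the number of teacher penalties that tie for \emph{all} $\lambda_s$ by $4m-1$, where $m\le p$ counts the distinct eigenvalues of $\Sigma$.
Part (a) bounds the larger set of penalties that tie at a \emph{given} $\lambda_s$, by a number that does not grow with $p$.
Since the margin eventually exceeds the error in Theorem~\ref{thm:risk}, the improvement holds for the actual risks.
The condition in (b) holds under their assumptions once $L$ is large enough. Their comparison with the PD student is restricted to $\Sigma=\Sigma_s=I$.

\section{Data-dependent tuning without labels}\label{sec:tuning}

We measure a data-dependent weight $\hat\xi$ by its regret,
$\Reg(\hat\xi)=R_{\hat\xi}-R^\star=D(\hat\xi-\xi^\star)^2$.

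\citet{dpr} show that $\xi^\star$ is not identifiable from unlabeled data by freezing the teacher and changing the response law.
In the model of their risk theorem, however, the teacher is trained on the law on which it is tested. This link leaves only one scalar unknown.

\subsection{A label-free mixing weight}

The definitions above imply two exact identities, verified in Appendix~\ref{app:upper}:
\begin{equation}\label{eq:ident}
\cN=\frac{\cR}{n}\tr(WT)-\kappa\,\mm(W),\qquad (1-2d)\,\cR=v-\mm(\Sigma)-2\kappa\,\mm(I).
\end{equation}
Each $\mm(A)$ is estimated by $\hb^\top A\hb$. The first identity thus reduces tuning to estimating the teacher's risk. The second recovers that risk from $v$, provided $d\ne1/2$.

Let $X'\in\RR^{n\times p}$ contain $n$ unlabeled i.i.d.\ copies of $x_0$, independent of $(X,y,\tilde X)$, and let $S'=X'^\top X'/n$. For $\ell>0$, put
\[
\hat T_\ell=S'(S'+\ell I)^{-1},\qquad \hat d_\ell=\tr\hat T_\ell/n,\qquad \hat\kappa_\ell=\ell/(1-\hat d_\ell).
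\]
Given an estimate $\hat R$ of the teacher's risk, define
\begin{equation}\label{eq:xi}
\hat\xi=\operatorname{clip}_{[-B,B]}\left(\frac{\hat R\,\tr(M\hat T_\ell)/n-\hat\kappa_\ell\,\hb^\top M\hb}{\hb^\top MS'M\hb}\right).
\end{equation}
Let $\hat v$ be any random variable with $\E(\hat v-v)^2\le L/n$, such as $v$ itself or $\|y\|^2/n$. The empirical version of the second identity is
\begin{equation}\label{eq:moment}
(1-2\hat d_\ell)\,\hat R=\hat v-\hb^\top S'\hb-2\hat\kappa_\ell\|\hb\|^2 .
\end{equation}
Finally, put $\delta=\min\{1,\,n^{-1/2}|1-2d|^{-1}\}$, with $\delta=1$ when $d=1/2$.

\begin{theorem}[Oracle risk without labels]\label{thm:upper}
Suppose Assumptions~\ref{as:teacher} and~\ref{as:fresh} hold. There is $B_0=B_0(L)$ such that the following hold for $B\ge B_0$, with $C$ depending only on $(L,B)$.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item \emph{Known response scale.} If $\ell=\lambda$ and $\hat R$ solves \eqref{eq:moment}, then $\E\Reg(\hat\xi)\le C\delta^2$.
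\item \emph{Known training error.} If $\ell=\lambda$ and $\hat R=R_{\rm tr}/(1-\hat d_\lambda)^2$, where $R_{\rm tr}=\|y-X\hb\|^2/n$, then $\E\Reg(\hat\xi)\le C/n$.
\item \emph{Unknown penalty.} Suppose we are given $\hat v$ and a reported test error $\hat R$ with $\E(\hat R-R)^2\le L/n$. Let $\ell$ be the positive solution of \eqref{eq:moment}, or $1$ if there is no unique one. Then $\E\Reg(\hat\xi)\le C/n$.
\end{enumerate}
\end{theorem}

The weight in (a) is unchanged when $\hb$ and $\sqrt{\hat v}$ are rescaled together. So if the teacher was fitted to responses scaled to unit mean square, one sets $\hat v=1$, and nothing about the labels needs to be released.

\begin{corollary}[Strict improvement without labels]\label{cor:main}
In the setting of Theorem~\ref{thm:upper}(a), there is a set of at most $2K+1$ points with the following property. If $\lambda\in[1/L,L]$ is at distance at least $\epsilon\in(0,1]$ from this set, then
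\[
\PP\big(R_{\hat\xi}\le R-c\,\epsilon^{2K}\big)\ge1-\frac{C}{n\,\epsilon^{4K}} .
\]
If $\tr(W-W^2)\ge p/L$, then $R$ may be replaced by $\min\{R,R_\pd\}$.
\end{corollary}

\subsection{Matching lower bounds}

Consider Gaussian linear models, in which $x_0\sim\gauss(0,\Sigma)$ and $y_0-x_0^\top\beta\sim\gauss(0,\sigma^2)$ is independent of $x_0$. Let
\[
\Theta_1=\{(\beta,\sigma):v=1,\ \sigma^2\ge\tfrac12\},\qquad \Theta_2=\{(\beta,\sigma):v\le2,\ \sigma^2\ge\tfrac12\}.
\]
Every rule below may use $(\Sigma,n,\lambda,\tilde X,\lambda_s)$ and external randomness. In particular, it may use unlimited unlabeled data.

\begin{theorem}[Minimax regret]\label{thm:lower}
Fix any $(\Sigma,n,\lambda)$ satisfying Assumption~\ref{as:teacher}(a), with $n\ge C$, and any fresh design satisfying \textup{(F)}.
\begin{enumerate}[label=(\alph*),leftmargin=8mm,itemsep=0pt]
\item Every rule based on $\hb$ satisfies $\sup_{\Theta_1}\PP(\Reg(\hat\xi)\ge c\,\delta^2)\ge c$.
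\item Every rule based on $(X,y)$ satisfies $\sup_{\Theta_1}\PP(\Reg(\hat\xi)\ge c/n)\ge c$.
\item Every rule based on $\hb$ satisfies $\sup_{\Theta_2}\PP(\Reg(\hat\xi)\ge c)\ge c$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with the trivial rule $\hat\xi=0$, give Table~\ref{tab:rates}.
As $\lambda$ increases, $d$ falls from $\min\{1,\gamma\}$ to $0$. There is therefore exactly one penalty with $d=1/2$ if $\gamma>1/2$, and none otherwise. For $\Sigma=I$ it is $\lambda=\gamma-1/2$.
At that penalty, a teacher fitted to a random signal cannot be reliably distinguished from one fitted to pure noise of the same total variance.

\section{Discussion}

For a ridge teacher, the oracle gain from prediction mixing requires no relation between the two designs, persists in high dimensions, and can be realized without labeled observations.
Publishing the training error alongside the model is as useful for tuning $\xi$, up to constants, as publishing the training set.

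Some limitations remain. The rule \eqref{eq:xi} needs $n$, an unlabeled sample from the test distribution, and a teacher that really is a ridge fit. The calibration rule of \citet{dpr} works for any teacher.
Our constants deteriorate as $\lambda\to0$ or as $\Sigma$ becomes ill-conditioned, and we have not optimized $K$. We do not treat logistic regression.

\clearpage
\appendix
\begin{center}\Large\bf\fbox{Supplement}\end{center}

\section{Notation}

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For positive quantities, $a\asymp b$ means $c\le a/b\le C$. For random or deterministic scalars,
\[
U\approx V\quad\text{means}\quad \E(U-V)^2\le C/n .
\]
We use the Efron--Stein inequality in the following form \citep[Theorem~3.1]{blm}. If $U$ is a function of independent observations and $U_i$ does not depend on the $i$th one, then $\Var U\le\sum_i\E(U-U_i)^2$.

Since $\lambda\le\kappa\le\lambda+\tr\Sigma/n$, we have $\kappa\asymp1$ and $1-d_2\ge\omega\ge c$. Under Assumption~\ref{as:teacher} it follows that $\|\beta\|\le C$, that $\cR\asymp v\asymp1$, and that all eigenvalues of $G$, $T$ and $n\Omega$ lie in $[c,C]$.

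\section{Proofs in Section~\ref{sec:ridge}}

\subsection{Preliminaries}

The first lemma uses the leave-one-out method; see \citet{baizhou} and \citet{elkaroui}. It allows singular $\Sigma$, so that it also applies to the student.

\begin{lemma}[First two moments of a ridge fit]\label{lem:ridge}
Suppose $p\le Ln$, $\|\Sigma\|\le L$, $\lambda\in[1/L,L]$, $\E y_0^4\le L$, and Assumption~\ref{as:teacher}(b) holds. Let $\beta$ be any solution of $\Sigma\beta=\E[x_0y_0]$, and let $Q=(S+\lambda I)^{-1}$. For deterministic $u$ and $A$ of norm at most one,
\[
u^\top\hb\approx u^\top\mu,\quad \hb^\top A\hb\approx\mm(A),\quad R\approx\cR,\quad R_{\rm tr}\approx\omega^2\cR,\quad \frac{\tr(ASQ)}n\approx\frac{\tr(AT)}n .
\]
\end{lemma}

\begin{proof}
Define $Q_i$ and $\hb_i$ by deleting observation $i$ while keeping the normalization $1/n$. Put $\nu_i=x_i^\top Q_ix_i/n$, $\omega_i=1/(1+\nu_i)$ and $e_i=y_i-x_i^\top\hb_i$. The Sherman--Morrison formula gives
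\begin{equation}\label{eq:SM}
Q=Q_i-\frac{\omega_i}nQ_ix_ix_i^\top Q_i,\quad Qx_i=\omega_iQ_ix_i,\quad \hb=\hb_i+\frac{\omega_ie_i}nQ_ix_i,\quad y_i-x_i^\top\hb=\omega_ie_i .
\end{equation}
Note that $\omega_i\|Q_ix_i\|^2/n\le\omega_i\nu_i/\lambda\le1/\lambda$.
Comparing the ridge objective with its value at zero gives $\lambda\|\hb\|^2\le\|y\|^2/n$. So $\E\|\hb\|^4\le C$, and likewise for $\hb_i$.
Assumption~\ref{as:teacher}(b) gives $\E(x_0^\top b)^4\le C\|b\|^4$, and hence $\E e_i^4\le C$. Also $\|\Sigma\beta\|^2\le Lv\le C$.

\emph{Step 1: traces.}
By \eqref{eq:SM}, $|\tr A(Q-Q_i)|\le1/\lambda$, so Efron--Stein gives $\Var(\tr(AQ)/n)\le C/n$.
Given $Q_1$, the variable $x_1^\top AQ_1x_1/n$ has mean $\tr(\Sigma AQ_1)/n$ and variance at most $Lp/(n\lambda)^2$. Therefore
\begin{equation}\label{eq:qf}
x_1^\top AQ_1x_1/n\approx\E\tr(\Sigma AQ)/n .
\end{equation}
In particular, $\omega_1\approx\bar\omega:=1/(1+\E\tr(\Sigma Q)/n)$. Using $I-\lambda Q=QS$ and exchangeability,
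\[
\frac{\tr A-\lambda\E\tr(AQ)}n=\E\Big[\omega_1\frac{x_1^\top AQ_1x_1}n\Big]\approx\bar\omega\,\frac{\E\tr(\Sigma AQ)}n .
\]
Replacing $A$ by $(\bar\omega\Sigma+\lambda I)^{-1}A$ yields
\begin{equation}\label{eq:tr}
\E\tr(AQ)/n\approx\tr\big((\bar\omega\Sigma+\lambda I)^{-1}A\big)/n .
\end{equation}
Let $\chi(t)=t+\tr(t\Sigma(t\Sigma+\lambda I)^{-1})/n$. Taking $A=\bar\omega\Sigma$ in \eqref{eq:tr} gives $\chi(\bar\omega)\approx1=\chi(\omega)$. Since $\chi'\ge1$, we get $\bar\omega\approx\omega$.
As $(\omega\Sigma+\lambda I)^{-1}=G/\omega$, equations \eqref{eq:qf} and \eqref{eq:tr} now give
\begin{equation}\label{eq:step1}
\omega_1\approx\omega,\qquad \frac{\tr(AQ)}n\approx\frac{\tr(AG)}{n\omega},\qquad \frac{x_1^\top AQ_1x_1}n\approx\frac{\tr(\Sigma AG)}{n\omega}.
\end{equation}
The last claim of the lemma follows, because $SQ=I-\lambda Q$ and $T=I-\kappa G$.

\emph{Step 2: variances.} By \eqref{eq:SM},
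\[
|u^\top(\hb-\hb_1)|\le\frac{|e_1|\,|x_1^\top Q_1u|}n,\qquad
|\hb^\top A\hb-\hb_1^\top A\hb_1|\le\frac{|e_1|\,|x_1^\top Q_1(A+A^\top)\hb_1|}n+\frac{e_1^2}{n\lambda}.
\]
By Cauchy--Schwarz and the fourth-moment bounds, both right-hand sides have $L^2$ norm at most $C/n$.
Hence $u^\top\hb$, $\hb^\top A\hb$ and $R=v-2\hb^\top\Sigma\beta+\hb^\top\Sigma\hb$ have variance at most $C/n$. Their means change by at most $C/n$ when $\hb$ is replaced by $\hb_1$.

\emph{Step 3: means.}
The normal equations read $\lambda\hb=n^{-1}\sum_i\omega_ie_ix_i$.
Given observations $2,\dots,n$, the means of $e_1x_1$ and $e_1^2$ are $\Sigma(\beta-\hb_1)$ and $R(\hb_1)$. By \eqref{eq:step1} and Cauchy--Schwarz,
\[
\lambda\,\E u^\top\hb=\E[\omega_1e_1u^\top x_1]\approx\omega\,\E u^\top\Sigma(\beta-\hb).
\]
Divide by $\omega$ and replace $u$ by $Gu$ to obtain $\E u^\top\hb\approx u^\top\mu$. Next,
\[
\lambda\,\E\hb^\top A\hb=\E[\omega_1e_1x_1^\top A\hb_1]+\E\Big[e_1^2\,\omega_1^2\frac{x_1^\top AQ_1x_1}n\Big].
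\]
The variables $e_1x_1^\top A\hb_1$ and $e_1^2$ are bounded in $L^2$. Since $0<\omega_1\le1$, \eqref{eq:step1} gives $\omega_1^2x_1^\top AQ_1x_1/n\approx\omega\tr(\Sigma AG)/n$. Applying Cauchy--Schwarz and dividing by $\omega$,
\[
\kappa\,\E\hb^\top A\hb\approx\E(\beta-\hb)^\top\Sigma A\hb+(\E R)\tr(\Sigma AG)/n .
\]
Replacing $A$ by $GA$ gives $\E\hb^\top A\hb\approx\mu^\top A\mu+(\E R)\tr(ATG)/n$.
With $A=\Sigma$, this implies $\E R\approx R(\mu)+d_2\E R$. Since $R(\mu)=(1-d_2)\cR$ and $1-d_2\ge c$, we get $\E R\approx\cR$. The first three claims follow.

\emph{Step 4: training error.}
We have $\E R_{\rm tr}=\E[\omega_1^2e_1^2]\approx\omega^2\cR$.
The minimum of the ridge objective is $R_{\rm tr}+\lambda\|\hb\|^2$, and deleting observation $i$ lowers it by an amount in $[0,e_i^2/n]$. Its variance is thus at most $C/n$. By Step 2, so is that of $R_{\rm tr}$.
\end{proof}

\begin{lemma}[The student matrices]\label{lem:WH}
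Under Assumptions~\ref{as:teacher} and~\ref{as:fresh}, we have $0\preceq W\preceq I$, $\tr W\ge cp$, $cW^2\preceq H\preceq CW^2$, and
\[
\tr(W\Sigma^2)-\tr(H\Sigma)\ge c\,\tau,\qquad\text{where }\tau=\tr(W-W^2).
\]
\end{lemma}

\begin{proof}
Under (F), the first three claims are immediate. The last follows from $\tr(W\Sigma W\Sigma)\le\|W\Sigma\|_F^2=\tr(W^2\Sigma^2)$.

Under (R), we have $\kappa_s\asymp1$, $W\succeq cI$ and $0\le b_s\le C$, which give the first three claims.
If $\tau=0$, then $\Sigma_s=0$ and both sides of the last claim vanish. Otherwise let $\tau_1=\tr((W-W^2)\Sigma)\ge\tau/L$ and $n_0=n_s\lambda_s/\kappa_s\ge cp$.
We have $\kappa_s\Sigma_sG_s^2=W-W^2$, and the fixed-point equation gives $n_s-\tr(\Sigma_s^2G_s^2)=n_0+\tau$. In a basis that diagonalizes $W$,
\[
\tr(W\Sigma^2)-\tr(H\Sigma)=\sum_{i,j}W_{ii}(1-W_{jj})\Sigma_{ij}^2-\frac{\tau_1^2}{n_0+\tau}\ge\frac{\tau_1^2}{\tau}-\frac{\tau_1^2}{n_0+\tau}\ge c\,\tau .
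\]
The first inequality keeps only the terms $i=j$ and applies Cauchy--Schwarz. The second uses $\tau\le p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{proof}
The upper bounds on $\cD$ and $|\cN|$ are immediate. By Lemma~\ref{lem:WH},
\[
\cD\ge\tr(H\Omega)\ge c\tr(W^2)/n\ge c(\tr W)^2/(np)\ge c .
\]
We claim that, for deterministic $u$ and $b$,
\begin{equation}\label{eq:student}
\E\big(u^\top(M-W)b\big)^2\le\frac{C\|u\|^2\|b\|^2}n,\qquad \E\big(b^\top(M\Sigma M-H)b\big)^2\le\frac{C\|b\|^4}n .
\end{equation}
Under (F) the left-hand sides vanish. Under (R) we may take $\|b\|=1$.
Then $(I-M)b$ is the ridge fit to the response $\tilde Xb$, and Lemma~\ref{lem:ridge} applies to it with a larger $L$. The corresponding $\mu$ and $\Omega$ are
\[
(I-W)b\qquad\text{and}\qquad\frac{b^\top W\Sigma_sWb}{n_s-\tr(\Sigma_s^2G_s^2)}\,\Sigma_sG_s^2 .
\]
This proves \eqref{eq:student}, since $n_s\ge n/L^2$.

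Apply \eqref{eq:student} conditionally on $\hb$ and use $\E\|\hb\|^4\le C$. Then apply Lemma~\ref{lem:ridge} to the teacher. Since $\Sigma(\mu-\beta)=-\kappa\mu$ and $\Omega\Sigma=\cR T^2/n$, we obtain $R\approx\cR$ and
\[
N\approx(\hb-\beta)^\top\Sigma W\hb\approx(\mu-\beta)^\top\Sigma W\mu+\tr(\Sigma W\Omega)=\cN,\qquad D\approx\hb^\top H\hb\approx\cD .
\]
On the event $\{|N-\cN|\le1,\ |D-\cD|\le\cD/2\}$, we have $|R^\star-\cR^\star|\le|R-\cR|+C|N-\cN|+C|D-\cD|$.
The complement has probability at most $C/n$. On it $|R^\star-\cR^\star|\le C+|R-\cR|$, because $0\le R^\star\le R$. Hence $R^\star\approx\cR^\star$.
\end{proof}

\section{Proofs in Section~\ref{sec:strict}}

\subsection{Preliminaries}

The next lemma is a standard minimum-modulus estimate; compare \citet{levin}.

\begin{lemma}[Zeros of a bounded holomorphic function]\label{lem:zeros}
Let $f$ be holomorphic on the unit disk, with $|f|\le C_0$. Suppose $|f(\zeta_0)|\ge c_0>0$ at some point with $|\zeta_0|\le\rho<1$. Then there are points $\zeta_1,\dots,\zeta_k$, with $k\le K$, such that
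\[
|f(\zeta)|\ge c_1\prod_{j=1}^k|\zeta-\zeta_j|\qquad\text{for }|\zeta|\le\rho .
\]
Here $K$ and $c_1>0$ depend only on $(C_0,c_0,\rho)$.
\end{lemma}

\begin{proof}
Let $\rho'=(1+\rho)/2$, and let $\zeta_1,\dots,\zeta_k$ be the zeros of $f$ in $|\zeta|\le\rho'$, with multiplicity.
Put $\phi_j(\zeta)=(\zeta-\zeta_j)/(1-\bar\zeta_j\zeta)$ and $g=f/\prod_j\phi_j$. The maximum principle gives $|g|\le C_0$.
Since $|\phi_j(\zeta_0)|\le q:=(\rho+\rho')/(1+\rho\rho')<1$, we have $c_0\le C_0q^k$, which bounds $k$.
The function $\log(C_0/|g|)$ is nonnegative and harmonic on $|\zeta|<\rho'$, and is at most $\log(C_0/c_0)$ at $\zeta_0$. Harnack's inequality bounds it on $|\zeta|\le\rho$.
Finally, $|\phi_j(\zeta)|\ge|\zeta-\zeta_j|/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}

\begin{proof}
The two gains are $\cR-\cR^\star=\cN^2/\cD$ and $\cR_\pd-\cR^\star=(\cN-\cD)^2/\cD$, and $\cD>0$ for every $\lambda>0$.
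Put $F_1=(1-d_2)\cN$ and $F_2=(1-d_2)(\cN-\cD)$. With $r=\sigma^2+\kappa^2\beta^\top\Sigma G^2\beta$,
\begin{align*}
F_1&=r\tr(WT^2)/n-(1-d_2)\,\kappa\,\beta^\top TWT\beta,\\
F_2&=F_1-r\tr(HTG)/n-(1-d_2)\,\beta^\top THT\beta .
\end{align*}
The matrices $W$ and $H$ do not depend on $\lambda$. So $F_1$ and $F_2$ are rational functions of $\kappa$, which we now allow to be complex.

\emph{Upper bound.}
Let $\varrho=L-1/(2L)$. If $|\kappa+L|>\varrho$ and $t\in[1/L,L]$, then $|\kappa+t|\ge|\kappa+L|-(L-1/L)\ge c|\kappa+L|$.
In this region $\|G\|$ and $\|\kappa G\|$ are at most $C$, and therefore $|F_j|\le C$.

\emph{Lower bound at one point.}
As $\kappa\to\infty$, we have $T=\Sigma/\kappa-\Sigma^2/\kappa^2+O(\kappa^{-3})$, $r=v+O(\kappa^{-1})$ and $d_2=O(\kappa^{-2})$.
Hence $F_j=-a_0/\kappa+a_j/\kappa^2+O(\kappa^{-3})$, where
\begin{gather*}
a_0=\beta^\top\Sigma W\Sigma\beta\in[0,C],\qquad a_1=v\tr(W\Sigma^2)/n+2\beta^\top\Sigma^2W\Sigma\beta,\\
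a_2=a_1-v\tr(H\Sigma)/n-\beta^\top\Sigma H\Sigma\beta .
\end{gather*}
Since $W\succeq0$, Cauchy--Schwarz gives $|\beta^\top\Sigma^2W\Sigma\beta|\le C\sqrt{a_0}$. Since $H\preceq CW$, we also have $\beta^\top\Sigma H\Sigma\beta\le Ca_0$.
Lemma~\ref{lem:WH} now shows that $a_j\ge c-C\sqrt{a_0}$ for $j=1$, and also for $j=2$ under the hypothesis of (b). Fix such a $j$. Then $\max\{a_0,|a_j|\}\ge c$.
By Cauchy's estimate for Laurent coefficients, $|F_j|\ge c$ at some point of the circle $|\kappa|=2L$.

\emph{Conclusion.}
In the variable $\zeta=\varrho/(\kappa+L)$, the function $F_j$ is holomorphic and bounded by $C$ on the unit disk.
Both the circle $|\kappa|=2L$ and the half-line $\kappa>0$ map into $|\zeta|\le\varrho/L<1$. Lemma~\ref{lem:zeros} gives $k\le K$ points such that
\[
|F_j|\ge c\prod_{i=1}^k|\zeta(\lambda)-\zeta_i|\qquad\text{for all }\lambda>0 .
\]
Differentiating $\lambda=\kappa(1-d)$ gives $\kappa'(\lambda)=1/(1-d_2)\ge1$. So $\zeta(\lambda)$ is injective, which proves the bound on the number of ties.
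It also gives $|\zeta(\lambda)-\zeta(\lambda')|\ge c|\lambda-\lambda'|$ on $[1/L,L]$.
Let $\zeta(\lambda_i)$ be the point of the interval $\zeta([1/L,L])$ nearest to $\zeta_i$, and let $\Lambda=\{\lambda_1,\dots,\lambda_k\}$.
Projection onto an interval is a contraction, so $|\zeta(\lambda)-\zeta_i|\ge c|\lambda-\lambda_i|$ on $[1/L,L]$.
Thus $|F_j|\ge c\,\epsilon^K$ at distance at least $\epsilon$ from $\Lambda$. The margin follows from $0<1-d_2\le1$ and $\cD\le C$.
\end{proof}

\section{Proofs in Section~\ref{sec:tuning}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
We first verify \eqref{eq:ident}. The first identity follows from $T-\kappa TG=T^2$. For the second,
\begin{align*}
\mu^\top(\Sigma+2\kappa I)\mu&=\beta^\top\Sigma\beta-\kappa^2\beta^\top\Sigma G^2\beta=v-(1-d_2)\cR,\\
\tr((\Sigma+2\kappa I)\Omega)&=(2d-d_2)\cR ,
\end{align*}
and the two lines sum to $v-(1-2d)\cR$.

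For $\eta\ge n^{-1/2}$, write $U\simeq_\eta V$ if $\E\min\{1,(U-V)^2\}\le C\eta^2$. We omit the subscript when $\eta=n^{-1/2}$.
Suppose finitely many variables are $\simeq_\eta$ to deterministic values, and a map is $C$-Lipschitz within distance $c$ of those values. By Markov's inequality, applying the map preserves $\simeq_\eta$. We use this repeatedly.

\emph{Step 1: the ingredients.}
Lemma~\ref{lem:ridge}, applied to $X'$ conditionally on $M$, gives $\hat d_\lambda\approx d$ and $\tr(M\hat T_\lambda)/n\approx\tr(MT)/n$. Hence $\hat\kappa_\lambda\simeq\kappa$.
Summing the first bound in \eqref{eq:student} over an orthonormal basis, by the triangle inequality in $L^2$, gives $\tr(MT)/n\approx\tr(WT)/n$.
For fixed $b$, we have $\Var(b^\top S'b)\le C\|b\|^4/n$. Together with Lemma~\ref{lem:ridge}, \eqref{eq:student} and Theorem~\ref{thm:risk}, this yields
\[
\hb^\top M\hb\approx\mm(W),\qquad \hb^\top MS'M\hb\approx\cD,\qquad \hb^\top S'\hb\approx\mm(\Sigma),\qquad \|\hb\|^2\approx\mm(I)\ge c .
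\]
Let $U$ be the right-hand side of \eqref{eq:moment} at $\ell=\lambda$. By \eqref{eq:ident}, $U\simeq(1-2d)\cR$.

\emph{Step 2: the three cases.} Let $\eta=\delta$ in (a), and $\eta=n^{-1/2}$ in (b) and (c). We claim that
\begin{equation}\label{eq:three}
\hat R\simeq_\eta\cR,\qquad \hat\kappa_\ell\simeq\kappa,\qquad \tr(M\hat T_\ell)/n\simeq\tr(WT)/n .
\end{equation}

In (a), only the first relation needs proof, and we may assume $\delta<1$. The event $|\hat d_\lambda-d|>|1-2d|/4$ has probability at most $C\delta^2$. Outside it,
\[
|\hat R-\cR|\le\frac{2}{|1-2d|}\,\big|U-(1-2\hat d_\lambda)\cR\big| ,
\]
and $U-(1-2\hat d_\lambda)\cR\simeq0$. This proves the claim. In (b), it follows from $R_{\rm tr}\approx\omega^2\cR$ and $\omega\ge c$.

In (c), the first relation holds by assumption. Let $\Psi(\ell)$ be the left-hand side of \eqref{eq:moment} minus its right-hand side, so that $\Psi(\lambda)\simeq0$.
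We have $1/\hat\kappa_\ell=\tr(X'X'^\top/n+\ell I_n)^{-1}/n$. Differentiating and using Cauchy--Schwarz gives $1\le\partial_\ell\hat\kappa_\ell\le\hat\kappa_\ell/\ell$. Also $\hat d_\ell$ is nonincreasing in $\ell$.
Outside an event of probability $C/n$, we have
\[
\hat R\ge0,\qquad 2\|\hb\|^2\ge\mm(I),\qquad \hat\kappa_\lambda\le C,\qquad |\Psi(\lambda)|\le\mm(I)\lambda/2 .
\]
Then $\Psi'\ge\mm(I)$ on $(0,\infty)$. So $\Psi$ has a unique root $\ell$, and $|\ell-\lambda|\le|\Psi(\lambda)|/\mm(I)\le\lambda/2$.
On $[\lambda/2,3\lambda/2]$, both $\hat\kappa_\ell$ and $\hat T_\ell$ are $C$-Lipschitz in $\ell$. This proves \eqref{eq:three}.

\emph{Step 3: regret.}
Let $\bar\xi=\cN/\cD$, and let $B_0$ be a bound on $|\bar\xi|$ from Theorem~\ref{thm:risk}.
By \eqref{eq:ident}, \eqref{eq:three} and $\cD\ge c$, we have $\hat\xi\simeq_\eta\bar\xi$. Both lie in $[-B,B]$, so $\E(\hat\xi-\bar\xi)^2\le C\eta^2$.
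Since $D\le\cD+1+(D-\cD)^2$, it follows that $\E[D(\hat\xi-\bar\xi)^2]\le C\eta^2$.

When $D\ge\cD/2$, we have $D(\bar\xi-\xi^\star)^2=(D\bar\xi-N)^2/D\le C(D-\cD)^2+C(N-\cN)^2$.
The event $D<\cD/2$ has probability at most $C/n$. On it $D(\bar\xi-\xi^\star)^2\le C+2R\le C+(R-\cR)^2$, because $D(\xi^\star)^2=R-R^\star\le R$.
Hence $\E[D(\bar\xi-\xi^\star)^2]\le C/n$. Combining the two bounds gives $\E\Reg(\hat\xi)\le C\eta^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
Take the sets from Theorem~\ref{thm:margin}, and add the point of $[1/L,L]$ that minimizes $|1-2d|$.
On this interval $d'(\lambda)=-\kappa'(\lambda)\tr(\Sigma G^2)/n\le-c$, so $|1-2d|\ge c\epsilon$ and $\E\Reg(\hat\xi)\le C/(n\epsilon^2)$.
Let $\Delta=c\,\epsilon^{2K}$ be the margin in Theorem~\ref{thm:margin}.
By Markov's inequality and Theorem~\ref{thm:risk}, each of $\Reg(\hat\xi)$, $|R^\star-\cR^\star|$, $|R-\cR|$ and $|R_\pd-\cR_\pd|$ exceeds $\Delta/4$ with probability at most $C/(n\epsilon^{4K})$.
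If none does, the gain is at least $\Delta/4$.
\end{proof}

\subsection{Contiguity for the proof of Theorem~\ref{thm:lower}}

For laws $P$ and $P'$ that depend on the problem instance, write $P\lhd P'$ if the following holds. For every $\eta>0$ there is $C_\eta$, depending only on $(L,\eta)$, such that
\[
P(E)\le C_\eta P'(E)+\eta\qquad\text{for all events $E$, whenever }n\ge C_\eta .
\]
This relation is transitive. It is preserved by mixing over a common prior and by adjoining independent randomness. By Cauchy--Schwarz, it holds whenever $\int(dP/dP')^2\,dP'\le C$.

\begin{lemma}[Contiguity to the sequence model]\label{lem:contig}
In a Gaussian linear model satisfying Assumption~\ref{as:teacher} and $\sigma^2\ge1/L$, the law $P$ of $\hb$ satisfies $P\lhd\gauss(\mu,\Omega)$ and $\gauss(\mu,\Omega)\lhd P$.
\end{lemma}

\begin{proof}
Put $Z=X\Sigma^{-1/2}$, $\theta=\Sigma^{1/2}\beta$, $\hat b=\Sigma^{1/2}\hb$, $\Pi=\lambda\Sigma^{-1}$ and $J=Z^\top Z/n+\Pi$, so that $\hat b=J^{-1}Z^\top y/n$. For $b\in\RR^p$, define
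\[
w=\theta-b,\qquad r=\sigma^2+\|w\|^2,\qquad \Gamma=I-ww^\top/r,\qquad g=T^{-1}b-\theta .
\]
Since $T^{-1}=I+\Pi/\omega$, we have $\Pi b=\omega(g+w)$.
In these coordinates $\gauss(\mu,\Omega)$ becomes the law $P'$ of $b$ under which $g\sim\gauss(0,\cR I/n)$. Its density $\varphi(b)$ is proportional to $\exp(-n\|g\|^2/(2\cR))$.

\emph{Step 1: the exact density.}
For fixed $b$, let $e=y-Zb\sim\gauss(0,rI_n)$, and put $s_b=\|e\|^2/n$ and $u_b=Z^\top e/n$.
We can write $Z=ew^\top/r+Z^\perp$, where $Z^\perp$ is independent of $e$ and has i.i.d.\ $\gauss(0,\Gamma)$ rows.
Thus $s_b\sim r\chi^2_n/n$, and $u_b\sim\gauss(sw/r,\,s\Gamma/n)$ given $s_b=s$.
Using $\det\Gamma=\sigma^2/r$ and $\Gamma^{-1}=I+ww^\top/\sigma^2$, the density of $(s_b,u_b)$ is
\[
q_b(s,u)=k_0\,\frac{\sqrt r}{\sigma s}\Big(\frac sr\Big)^{n/2}s^{-p/2}\exp\Big\{-\frac n{2s}\Big[\|u\|^2+\frac{(s-w^\top u)^2}{\sigma^2}\Big]\Big\},
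\]
where $k_0$ depends only on $(n,p)$. Splitting $\RR^n$ into the span of $e$ and its orthogonal complement shows that
\[
j_b(s,u):=\E[\det J\mid s_b=s,\,u_b=u]=\E\det\big(\Pi+uu^\top/s+\Gamma^{1/2}V\Gamma^{1/2}\big),
\]
where $nV$ is a standard $p\times p$ Wishart matrix with $n-1$ degrees of freedom.

Let $\psi$ be continuous with compact support in $\RR^p\times(0,\infty)$, and let $\phi_\epsilon$ be the $\gauss(0,\epsilon I)$ density. Since $\Pi b-u_b=J(b-\hat b)$, the integral
\[
\int\psi(b,s_b)\,\phi_\epsilon(\Pi b-u_b)\det J\,db
\]
is bounded by $\sup|\psi|$ and tends to $\psi(\hat b,R_{\rm tr})$ as $\epsilon\to0$.
Its expectation is $\int\psi(b,s)\phi_\epsilon(\Pi b-u)\,q_b(s,u)j_b(s,u)\,du\,ds\,db$.
The function $q_bj_b$ is continuous and bounded on $\operatorname{supp}\psi\times\RR^p$.
By dominated convergence, $(\hat b,R_{\rm tr})$ therefore has density $f(b,s)=q_b(s,\Pi b)\,j_b(s,\Pi b)$ on $\RR^p\times(0,\infty)$.

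Now set $u=\Pi b$ and $h=s-w^\top u-\omega\sigma^2$. Since $u-\omega w=\omega g$, expanding squares gives
\[
\|u\|^2+\frac{(s-w^\top u)^2}{\sigma^2}=\omega^2\|g\|^2+\frac{h^2}{\sigma^2}+2\omega s-\omega^2r .
\]
With $z=s/(\omega^2r)$, and $k_1$ independent of $(b,s)$, we conclude that
\begin{equation}\label{eq:density}
f(b,s)=k_1\,j_b(s,u)\cdot\frac{\sqrt r}{\sigma s}\exp\Big\{\frac n2\Big(\log z+\frac1z-1\Big)-\frac{nh^2}{2s\sigma^2}\Big\}\cdot s^{-p/2}e^{-n\omega^2\|g\|^2/(2s)} .
\end{equation}

\emph{Step 2: a typical set.}
Let $s_0=\omega^2\cR$. Under $P'$ we have $w=(I-T)\theta-Tg$, so $\E\|w\|^2=\cR-\sigma^2$ and $\E w^\top g=-\cR d$.
The three statistics $r$, $\|g\|^2$ and $w^\top\Pi b$ therefore have $P'$-means $\cR$, $\gamma\cR$ and $s_0-\omega\sigma^2$.
For $t\ge1$, let $\mathcal B_t$ be the set of $b$ on which each is within $t/\sqrt n$ of its mean, and let $I_t=\{s:|s-s_0|\le t/\sqrt n\}$.
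The statistics are quadratic polynomials in $b$ whose coefficients have bounded norm. So their $P'$-variances are at most $C/n$, and by Lemma~\ref{lem:ridge} their values at $\hat b$ are $\approx$ their $P'$-means. Also $R_{\rm tr}\approx s_0$. Hence
\begin{equation}\label{eq:typical}
P'(\mathcal B_t)\ge1-C/t^2,\qquad \PP(\hat b\in\mathcal B_t,\ R_{\rm tr}\in I_t)\ge1-C/t^2 .
\end{equation}

\emph{Step 3: the density on the typical set.}
Let $(b,s)\in\mathcal B_t\times I_t$, with $n$ large in terms of $t$. Then $r\asymp s\asymp\sigma^2\asymp1$ and $\|u\|\le C$. We treat the three factors in \eqref{eq:density} in turn.

First, $j_b=\det\Gamma\cdot\E\det(\Pi'+V)$, where $\Pi'=\Gamma^{-1/2}(\Pi+uu^\top/s)\Gamma^{-1/2}$.
We have $c\Pi\preceq\Pi'\preceq C\Pi$ with $c\le1\le C$, and $\Pi'-\Pi$ has rank at most three.
So all eigenvalues of $(\Pi+V)^{-1}(\Pi'+V)$ lie in $[c,C]$, and at most three differ from one.
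Thus $j_b\asymp\E\det(\Pi+V)$, a quantity that does not depend on $(b,s)$.

Second, $|z-1|$ and $|h|$ are at most $Ct/\sqrt n$, and $\log z+1/z-1=O((z-1)^2)$. So the middle factor lies in $[e^{-Ct^2},e^{Ct^2}]$.

Third, the logarithm of the last factor has $s$-derivative $n(\omega^2\|g\|^2-\gamma s)/(2s^2)$, which is at most $Ct\sqrt n$ in absolute value. So this factor is within a multiple $e^{\pm Ct^2}$ of its value at $s_0$, and that value is proportional to $\varphi(b)$.

Consequently there is $k>0$, independent of $(b,s,t)$, such that
\[
e^{-Ct^2}\le\frac{f(b,s)}{k\,\varphi(b)}\le e^{Ct^2}\qquad\text{on }\mathcal B_t\times I_t .
\]
Integrate this at a fixed $t$ for which both probabilities in \eqref{eq:typical} are at least $1/2$. This gives $k\asymp\sqrt n$.
For any $t$ and any Borel set $E$, the probabilities $\PP(\hat b\in E\cap\mathcal B_t,\,R_{\rm tr}\in I_t)$ and $P'(E\cap\mathcal B_t)$ thus agree up to a factor depending only on $(L,t)$.
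Choosing $t$ so that $C/t^2\le\eta$ in \eqref{eq:typical} proves both relations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
All models in $\Theta_2$ satisfy Assumption~\ref{as:teacher} after enlarging $L$.
Let $a\in[n^{-1/2}/4,\,1/4]$, to be chosen below, and let $\pi_0=\gauss(0,aI/p)$.
Let $\pi$ be $\pi_0$ conditioned on $\|\theta\|^2\le2a$. For large $n$ we have $\pi\le2\pi_0$.
Under the alternative $\PP_1$, draw $\theta\sim\pi$ and set $\beta=\Sigma^{-1/2}\theta$ and $\sigma^2=1-\|\theta\|^2$. These models lie in $\Theta_1$.
Under the null $\PP_0$, set $\beta=0$ and $\sigma^2=\sigma_0^2$, where $\sigma_0=1$ except in part (c).

\emph{Step 1: reduction to contiguity.}
Suppose the law of the rule's input under $\PP_1$ is $\lhd$ its law under $\PP_0$. We show that $\PP(\Reg(\hat\xi)\ge ca^2)\ge c$ under one of the two.

Write $N=N_0-\beta^\top\Sigma M\hb$, where $N_0=\hb^\top\Sigma M\hb$. Both $N_0$ and $D$ are functions of $\hb$, and $N=N_0$ under $\PP_0$.
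Given $\theta$, Lemma~\ref{lem:ridge} shows that $\beta^\top\Sigma M(\hb-T\beta)$ has $L^2$ norm at most $C\sqrt{a/n}\le Can^{-1/4}$.
Under $\pi_0$, the variable $\beta^\top\Sigma MT\beta$ has mean $a\tr(MT)/p\ge ca$ and variance at most $Ca^2/p$.
So there is $c_1>0$ such that $N_0-N\ge2c_1a$ with $\PP_1$-probability at least $1-Cn^{-1/2}$.
By Theorem~\ref{thm:risk}, $D\le C$ with probability at least $1-C/n$ under both hypotheses.

Recall that $\Reg(\hat\xi)=(D\hat\xi-N)^2/D$, and consider the observable event $E=\{|D\hat\xi-N_0|\ge c_1a\}$.
If $\PP_1(E)\le1/2$, then $\PP_1(\Reg(\hat\xi)\ge ca^2)\ge1/4$ for large $n$.
Otherwise, $\lhd$ with $\eta=1/4$ gives $\PP_0(E)\ge c$, and then $\PP_0(\Reg(\hat\xi)\ge ca^2)\ge c$ for large $n$.

\emph{Step 2: parts (a) and (c).}
The map $T^{-1}\Sigma^{1/2}$ is invertible and does not depend on $(\beta,\sigma)$. It sends $\gauss(\mu,\Omega)$ to $\gauss(\theta,\cR I/n)$.
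Under the null, $\cR$ equals $\cR_0=\sigma_0^2/(1-d_2)$. Under the alternative, it equals
\[
\cR_\theta=\frac{1-\theta^\top(2T-T^2)\theta}{1-d_2}.
\]
Under $\pi_0$, this has variance at most $C/p$ and mean $\bar\cR=\big(1-(a/\gamma)(2d-d_2)\big)/(1-d_2)\ge3/4$.

Two isotropic Gaussian laws on $\RR^p$ with the same mean and variance ratio $1+x$, where $|x|<1$, satisfy
\begin{equation}\label{eq:chi}
\int(dP/dP')^2\,dP'=(1-x^2)^{-p/2}.
\end{equation}
For large $n$, this is bounded in terms of $(L,t)$ when $|x|\le t/\sqrt n$. Moreover $\pi(|\cR_\theta/\bar\cR-1|>t/\sqrt n)\le C/t^2$.
Let $P_1$ and $P_0$ be the laws of $T^{-1}\Sigma^{1/2}\hb$ under the two hypotheses. Using Lemma~\ref{lem:contig}, then \eqref{eq:chi}, then $\pi\le2\pi_0$, we obtain
\[
P_1\lhd\int\gauss\Big(\theta,\frac{\cR_\theta}nI\Big)\pi(d\theta)\lhd\int\gauss\Big(\theta,\frac{\bar\cR}nI\Big)\pi(d\theta)\lhd\gauss\Big(0,\frac{\bar\cR+a/\gamma}nI\Big).
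\]
Lemma~\ref{lem:contig} also gives $\gauss(0,\cR_0I/n)\lhd P_0$. It remains to compare two variances, and
\begin{equation}\label{eq:ratio}
\frac{\bar\cR+a/\gamma}{\cR_0}=\frac{1+(a/\gamma)(1-2d)}{\sigma_0^2}.
\end{equation}
For (a), take $a=\delta/4$. The ratio \eqref{eq:ratio} is then $1+O(n^{-1/2})$, so \eqref{eq:chi} gives $P_1\lhd P_0$.
For (c), take $a=\min\{1,\gamma\}/4$ and $\sigma_0^2=1+(a/\gamma)(1-2d)\in[3/4,5/4]$. The null then lies in $\Theta_2$ and the ratio equals one. In both cases Step 1 applies.

\emph{Step 3: part (b).}
Take $a=n^{-1/2}/4$. We use the second-moment calculation for dense alternatives; compare \citet{itv}.
Given $\theta$, the vector $(\Sigma^{-1/2}x_0,y_0)$ is centered Gaussian with covariance $I+\Delta_\theta$, where $\Delta_\theta=\big(\begin{smallmatrix}0&\theta\\ \theta^\top&0\end{smallmatrix}\big)$ has norm below one. Its density $f_\theta$ satisfies
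\[
\int\frac{f_\theta f_{\theta'}}{f_0}=\det(I-\Delta_\theta\Delta_{\theta'})^{-1/2}=\frac1{1-\theta^\top\theta'} .
\]
On the support of $\pi$ we have $|\theta^\top\theta'|\le1/2$. The likelihood ratio of $(X,y)$ therefore has second moment
\[
\E_{\pi\otimes\pi}(1-\theta^\top\theta')^{-n}\le2\sup_{\|\theta\|^2\le2a}\E_{\theta'\sim\pi_0}e^{2n|\theta^\top\theta'|}\le4e^{4n^2a^2/p}\le C
\]
under $\PP_0$. Step 1 applies with input $(X,y)$ and completes the proof.
\end{proof}

\end{document}
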